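# The Cost of Exact Fairness in Online Fair Division with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much extra capacity a deterministic online algorithm needs to guarantee feasible envy-freeness up to $k$ goods (FEF$k$), when agents have a common additive valuation and the density spread is at most $\gamma$. Cohen, Teh, Goldberg, and Wooldridge showed that multiplying the budgets by $\gamma$ suffices for exact FEF1. For equal budgets, common sizes, and small goods, they reduced this to any factor above $1+\ln\gamma$. We prove that the factor $\gamma$ is exactly optimal, even with arbitrarily small goods and two agents who differ only in their budgets. For equal budgets and common sizes, the factor $1+\ln\gamma$ itself suffices, for goods of every size.

We then quantify what weaker fairness requirements save. Let $\alpha\in[1/2,1]$ and $L=\min\{\gamma,1/(1-\alpha)\}$. For $n\ge2$ agents with arbitrary agent-specific sizes, the optimal factor for $\alpha$-FEF1 is $\Theta(L(1+\ln(\gamma/L)))$. For $\alpha$-FEF$k$, we prove a lower bound of $L^{1/k}/320$ and give an algorithm that matches it up to a factor $O(nk^2\log^2(2\gamma))$. For fixed $n$ and $k$, the optimal factor for exact FEF$k$ is therefore $\gamma^{1/k+o(1)}$.

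## 1 Introduction

Recipients of indivisible goods often differ in how much they can hold. A neighborhood pantry and a regional warehouse may agree on the worth of every donation and still have very different amounts of storage. Fair division under budget constraints models this by giving each good a size and each agent a budget [3, 13]. Unassigned goods go to *charity*. An allocation is *feasibly envy-free up to $k$ goods* (FEF$k$) if no agent prefers a subset of another bundle that fits her budget, once $k$ goods are removed from that subset. Offline, an FEF1 allocation always exists [3].

Cohen, Teh, Goldberg, and Wooldridge [6] introduced the online version, in which every good is assigned on arrival. They showed that no approximation is possible in general. They obtained positive results by bounding the *density spread* $\gamma$, the ratio between the largest and smallest value per unit of size. They also allowed the algorithm to use $b$ times each budget, while envy is still measured with the original budgets. We call $b$ the *capacity* of the algorithm.

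For common valuations, they gave two routes to exact FEF1. A greedy algorithm needs capacity $\gamma$ and always applies. A threshold algorithm works with any capacity above $1+\ln\gamma$, but assumes small goods, equal budgets, and sizes common across agents. Their lower bound is $1+\ln\gamma$. They left open whether this boundary value suffices, and whether the threshold guarantees extend to agent-specific sizes.

The cost of exact fairness was thus known only up to an exponential gap. We close this gap and study how the cost falls when fairness is relaxed. All results concern deterministic algorithms and common additive valuations.

**Unequal budgets require capacity $\gamma$.** No capacity below $\gamma$ guarantees exact FEF1, even for two agents, common sizes, and arbitrarily small goods (Theorem 4.1). The greedy algorithm of [6] is therefore optimal. Their logarithmic bound for exact FEF1 extends neither to unequal budgets nor to agent-specific sizes.

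**Large goods cost nothing.** With equal budgets and common sizes, capacity $1+\ln\gamma$ guarantees exact FEF1 for goods of arbitrary size (Theorem 4.2). This settles the boundary case, and improves the previous bound of $\gamma$ for large goods.

**The tradeoff for approximate FEF1.** Let $\alpha\in[1/2,1]$ and $L=\min\{\gamma,1/(1-\alpha)\}$. For arbitrary sizes and budgets and any $n\ge2$, the optimal capacity for $\alpha$-FEF1 is within a factor $64$ of $L(1+\ln(\gamma/L))$ (Theorems 4.2 and 4.3).

**Removing $k$ goods gives a $k$-th root.** With agent-specific sizes, $\alpha$-FEF$k$ requires capacity at least $L^{1/k}/320$ (Theorem 5.1). A new algorithm achieves capacity $O(nk^2L^{1/k}\log^2(2\gamma))$ (Theorem 6.1). For exact FEF$k$ and fixed $n\ge2$, this determines the exponent of $\gamma$ for every fixed $k$.

## 2 Related Work

**Fair division with budgets.** Wu, Li, and Gan [13] and Gan, Li, and Wu [8] studied budget-feasible envy-freeness with common sizes. The latter focus on common valuations and possibly different budgets, which is the setting of Theorem 4.1. Barman et al. [3] proved existence with agent-specific sizes. Hu, Mei, and Zhang [9] recently gave a strongly polynomial FEF1 algorithm for common sizes. These offline results use no extra capacity.

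**Online fair division.** The area goes back to Aleksandrov et al. [1]. Without budgets, heterogeneous valuations rule out deterministic approximations of EF1 [11] and of proportionality up to $k$ goods [12]. Amanatidis et al. [2] give lower bounds in terms of the ratio between values. With a common valuation, assigning each good to a poorest agent maintains EF1 (see [7]), so our lower bounds are caused by the budgets. The closest work is [6], whose model and padding argument we use. Our adversary in Section 5 follows the algorithm along a walk on a line, an idea used by Benadè et al. [4] for additive envy. They vary the values along the walk, whereas we vary the sizes.

**Online knapsack and resource augmentation.** Density thresholds and the quantity $1+\ln\gamma$ come from the online knapsack algorithm of Zhou, Chakrabarty, and Lukose [14]. For resource augmentation, see Kalyanasundaram and Pruhs [10]. Our first algorithm combines the greedy and threshold rules of [6], with a modified threshold. Our second algorithm passes a good between agents until nobody objects, which resembles the offline search for a most envious agent [5].

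## 3 Preliminaries

There are agents $N=\{1,\dots,n\}$ with budgets $B_i>0$, and a charity $C$. Each good $g$ has a common value $v(g)\ge0$ and a size $s_i(g)>0$ for each agent $i$. Values and sizes are additive. Goods arrive one at a time, and each is irrevocably added to the bundle $A_j$ of a recipient $j\in N\cup\{C\}$. We write $V_i=v(A_i)$ and $S+g=S\cup\{g\}$.

### 3.1 Sizes and Densities

A set $S$ is *feasible* for $i$ if $s_i(S)\le B_i$. A good is *admissible* for $i$ if $v(g)>0$ and $s_i(g)\le B_i$. Its *density* for $i$ is $\rho_i(g)=v(g)/s_i(g)$. Throughout, the density spread is at most a known $\gamma>1$: for every agent, the densities of any two admissible goods differ by a factor of at most $\gamma$.

Sizes are *common* if $s_i=s$ for all $i$. A lower bound holds for *arbitrarily small goods* if, for every $\sigma>0$, it holds on instances with $s_i(g)\le\sigma B_i$ for all $i$ and $g$.

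### 3.2 Fairness and Capacity

Let $v_{-\ell}(S)$ be the value of $S$ after its $\ell$ most valuable goods are removed, and let it be $0$ if $|S|\le\ell$. For $\ell\ge1$ and $g\notin S$,
$$v_{-\ell}(S+g)=\min\{v_{-\ell}(S)+v(g),\ v_{-(\ell-1)}(S)\}.\tag{1}$$
In particular, $v_{-\ell}$ is monotone under inclusion.

**Definition 3.1.** An allocation is *$\alpha$-FEF$k$* if $V_i\ge\alpha\,v_{-k}(S)$ for every agent $i$, every recipient $j$, and every $S\subseteq A_j$ feasible for $i$. The case $\alpha=1$ is *exact* FEF$k$.

**Definition 3.2.** An algorithm has *capacity* $b\ge1$ if it always maintains $s_i(A_i)\le bB_i$ for all $i$. Let $b_{n,k}(\alpha,\gamma)$ be the infimum capacity of a deterministic online algorithm that guarantees $\alpha$-FEF$k$ for $n$ agents with arbitrary budgets and sizes.

In the notation of [6], $b=1+\varepsilon$. With the convention $1/0=\infty$, we write
$$L=\min\Big\{\gamma,\frac1{1-\alpha}\Big\},\qquad F_\theta(x)=\int_0^x\min\{1,\theta/w\}\,dw .$$
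Thus $F_\theta(\gamma)=\theta(1+\ln(\gamma/\theta))$ for $\theta\le\gamma$, and $F_\theta(\gamma)=\gamma$ for $\theta\ge\gamma$.

Our algorithms are fair after every round and need not know the horizon. Our lower bounds apply even when only the final allocation must be fair, for the following reason.

**Remark 3.3 (Padding).** Say that an algorithm *loses* when it exceeds its capacity or its current allocation is not $\alpha$-FEF$k$. Each of our adversaries forces a loss within $T$ rounds, where $T$ depends only on the parameters. As in [6], announce $T$, simulate the algorithm until it loses, and fill the remaining rounds with tiny goods of value zero. These goods cannot repair a violation. This gives a fixed hard sequence with a known horizon.

## 4 The Capacity Needed for FEF1

### 4.1 Unequal Budgets Require Linear Capacity

We first show that exact FEF1 can remove the algorithm's choice between two agents. Suppose that each finds the other's bundle feasible, and that their values differ by half the value of the arriving good. If no earlier good is more valuable, the richer agent cannot receive it. The adversary therefore knows who will be served next, and can reserve all low-density goods for the agent with the smaller budget.

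**Theorem 4.1.** *Fix $n\ge2$, $\beta>1$, and $b<\min\{\beta,\gamma\}$. No deterministic online algorithm with capacity $b$ guarantees exact FEF1, even with common sizes, budgets in $\{1,\beta\}$, and arbitrarily small goods.*

The proof appears in Appendix A.1. Dividing each agent's sizes by her budget gives the same bound for unit budgets and agent-specific sizes.

### 4.2 A Matching Algorithm

Algorithm 1 applies a density threshold to the value that an agent would have *after* receiving the good. This removes the need for small goods.

> **Algorithm 1: Threshold-GreedyFit$(\theta)$**
>
> For each arriving good $g$:
> 1. Call agent $i$ *eligible* if $g$ is admissible for her and passes both
>    - the capacity test $s_i(A_i+g)\le F_\theta(\gamma)B_i$, and
>    - the threshold test $V_i+v(g)\le\theta\rho_i(g)$.
> 2. Give $g$ to an eligible agent with the least $V_i$, or to charity if no agent is eligible.

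**Theorem 4.2.** *The following hold for every $n$ and for goods of arbitrary size.*

*(a) Let $\alpha\in(0,1]$, and rescale each agent's sizes so that $B_i=1$. With $\theta=1/(1-\alpha)$, Algorithm 1 guarantees $\alpha$-FEF1 with capacity $L(1+\ln(\gamma/L))$.*

*(b) Suppose that sizes are common and all budgets lie in $[1,\beta]$. With $\theta=\beta$, Algorithm 1 guarantees exact FEF1 with capacity $F_\beta(\gamma)$.*

The proof appears in Appendix A.2. Cohen et al. [6] proved that no capacity below $1+\ln\gamma$ guarantees exact FEF1 with unit budgets and common sizes. We thus obtain both extremes exactly.

**Corollary.** *For every $n\ge2$, we have $b_{n,1}(1,\gamma)=\gamma$. With equal budgets and common sizes, the optimal capacity for exact FEF1 is $1+\ln\gamma$. Both values are attained.*

### 4.3 Approximate FEF1

When $\alpha<1$, the adversary can still determine who is served by keeping the ratio of the two agents' values above $1/\alpha$. The values must then grow geometrically, which limits the length of the sequence. This construction shows that Theorem 4.2(a) has the right order.

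**Theorem 4.3.** *For $n\ge2$ and $\alpha\in[1/2,1]$,*
$$b_{n,1}(\alpha,\gamma)\ge\tfrac1{64}\,L\big(1+\ln(\gamma/L)\big).$$
*The bound holds even with common sizes, when budgets may differ.*

The proof appears in Appendix A.3.

## 5 A Polynomial Lower Bound for Every Fixed $k$

For $k\ge2$, the algorithm may serve the richer agent, so the adversary can no longer predict the recipient. Polynomial capacity is nevertheless necessary for exact fairness.

**Theorem 5.1.** *Fix $n\ge2$, $k\ge1$, and $\alpha\in[1/2,1]$. A deterministic online algorithm that guarantees $\alpha$-FEF$k$ needs capacity at least*

*(a) $L^{1/k}/320$ on instances with unit budgets and agent-specific sizes;*

*(b) $L^{1/(2k-1)}/320$ on instances with common sizes and arbitrary budgets.*

*For $\alpha=1$, both bounds hold for arbitrarily small goods.*

*Proof sketch.* Apart from an opening phase, all goods have value $1$. In (a), each time the poorer agent falls one more good behind, her size for the next good grows by a factor $K\approx L^{1/k}$. The goods with which she catches up are thus $K$ times larger than those on which she fell behind. Until she has used capacity $\Omega(K)$, the other agent's whole bundle stays feasible for her, so the gap stays below $k$. About half of the goods that the two agents receive must then go to the poorer one, which uses capacity $\Omega(K)$. The full proof appears in Appendix B.

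## 6 An Algorithm with the Optimal Exponent

The lower bound suggests that an agent should accept larger goods as she falls further behind. Two difficulties arise for general inputs. First, a good of tiny value may push her into a state where she must accept a large one. Second, the claims of different agents must not form a cycle. We address the first with a density threshold on her remaining slack, and the second with a ranking of the recipients.

Rescale sizes so that $B_i=1$ for all $i$, and put $K=L^{1/k}$. Powers of two may have negative exponents. The *class* of an admissible good for $i$ is the power of two $r$ with $r\le\rho_i(g)<2r$. The algorithm maintains the following quantities.

**Ledgers.** For each recipient $j\ne i$, agent $i$ keeps a set $M_{ij}\subseteq A_j$, initially empty. A good given to $j$ enters $M_{ij}$ if it is admissible for $i$ and the goods of its class already in $M_{ij}$ have total $s_i$-size less than $k+3$.

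**Slacks and levels.** Let $y_{ij}^\ell=V_i/\alpha-v_{-\ell}(M_{ij})$. The *level* $e_{ij}$ is the least $\ell\ge1$ with $y_{ij}^\ell\ge0$.

**Tolerances.** Let $\lambda_i$ be the least power of two that is at least $\max_{g\in A_i}s_i(g)$, with $\lambda_i=0$ if $A_i$ is empty. The *tolerance* of $i$ at level $\ell$ is $t_i^\ell=\lambda_iK^{\ell-k}$.

**Ranks.** For the arriving good $g$, agent $i$ has rank $z_i=v_{-1}(A_i+g)$. Charity has rank $z_C=\infty$.

Agent $i$ *challenges* recipient $j$ if $g$ is admissible for $i$, $z_i<z_j$, and one of the following holds, where $\ell=e_{ij}$:

- $s_i(g)>\lambda_i$ (a *record* challenge);
- $s_i(g)\le t_i^\ell$ and $y_{ij}^\ell<2t_i^\ell\rho_i(g)$ (an *ordinary* challenge at level $\ell$).

All quantities are evaluated before $g$ is assigned.

> **Algorithm 2: Challenge$(\alpha,k)$**
>
> For each arriving good $g$:
> 1. Set $j\leftarrow C$.
> 2. While some agent challenges $j$, replace $j$ by the first such agent.
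> 3. Give $g$ to $j$ and update the ledgers.

Ranks strictly decrease in line 2, so the loop ends after at most $n$ iterations.

**Theorem 6.1.** *For all $n,k\ge1$ and $\alpha\in[1/2,1]$, and for arbitrary budgets and agent-specific sizes, Algorithm 2 guarantees $\alpha$-FEF$k$ with capacity at most*
$$2+73\,nk(k+4)(2+\log_2\gamma)^2\,L^{1/k}.$$

*Proof sketch.* Levels never exceed $k$, and fairness toward a ledger implies fairness toward every feasible subset of the bundle. To bound capacity, we charge the goods that $i$ wins from $j$ to the goods in $M_{ij}$, whose total size is logarithmic in $\gamma$. Rising to level $\ell\ge2$ requires a ledger entry of size greater than $t_i^\ell/K$, which accounts for the factor $K$. Level 1 contributes a factor $L/K^{k-1}$, which also equals $K$. The full proof appears in Appendix C.

Together with Theorem 5.1(a), this gives the following.

**Corollary 6.2.** *Fix $n\ge2$ and let $\gamma\to\infty$. For every fixed $k$, we have $b_{n,k}(1,\gamma)=\gamma^{1/k+o(1)}$. If $k$ may depend on $\gamma$, then capacity polylogarithmic in $\gamma$ suffices for exact FEF$k$ if and only if $k=\Omega(\log\gamma/\log\log\gamma)$.*

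For sufficiency, run Algorithm 2 with a parameter $k'\le k$ of order $\log\gamma/\log\log\gamma$.

## 7 Conclusion and Future Work

Under common valuations, exact online FEF1 costs capacity $1+\ln\gamma$ when agents have the same sizes and budgets, and $\gamma$ when their budgets may differ. For a fixed number of agents with agent-specific sizes, removing $k$ goods lowers the exponent to exactly $1/k$.

Several questions remain. For $k\ge2$, we do not know whether the dependence on $n$ in Theorem 6.1 is necessary. For common sizes and unequal budgets, our bounds place the exponent only between $1/(2k-1)$ and $1/k$. Our lower bounds for $\alpha<1$ use goods of non-vanishing size, so they do not determine the limiting small-good approximation factor for agent-specific sizes. Finally, our adversaries rely on knowing which agent is poorer, and randomization may help against an oblivious adversary.

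## A Omitted Proofs for Section 4

Our adversaries proceed in *steps*. In a step, copies of one good are released until agent 1 or agent 2 receives a copy. All other recipients, including charity, are *outsiders*. Among agents 1 and 2, the one with the larger value *leads* and the other *trails*. The adversary stops as soon as the algorithm loses. By Remark 3.3, it suffices to force a loss within a bounded number of rounds.

### A.1 Proof of Theorem 4.1

Let $\mu=\min\{\beta,\gamma\}$. Set $B_1=1$, and give all other agents budget $\beta$. Choose $\eta\in(0,1/3)$ with $\mu(1-3\eta)-\eta>b$. All sizes below are at most $\eta$, which may be arbitrarily small.

The opening step uses a good of value $\eta/2$ and density $\gamma$. Further steps are played while $\max\{V_1,V_2\}\le\mu(1-3\eta)$. Each uses a good of value $\eta$, whose density is $1$ if agent 1 trails and $\gamma$ if agent 2 trails.

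**Each step has bounded length.** In the opening step, an outsider with two copies violates FEF1 for agent 1. In a later step, suppose that an outsider holds $\lfloor\beta/\eta\rfloor$ copies. They are feasible for agent 2, and after one removal their value exceeds $\beta-2\eta>V_2$. So the algorithm loses.

**The trailing agent is served.** We show by induction that, unless the algorithm loses, every step after the opening serves the trailing agent. If this has held so far, all goods in $A_2$ have density $\gamma$. The current good $g$ then satisfies
$$s(A_2+g)\le V_2/\gamma+\eta\le1,\qquad s(A_1+g)\le V_1+\eta\le\beta .$$
Hence, if the leader $j$ receives $g$, the set $A_j+g$ is feasible for the trailing agent $i$. No good is more valuable than $g$, so $v_{-1}(A_j+g)=V_j>V_i$, and the algorithm loses.

**Agent 1 exceeds her capacity.** It follows that $|V_1-V_2|=\eta/2$ after every step. The number of steps is bounded, and after the last one $V_1>\mu(1-3\eta)-\eta/2$. All goods of agent 1, except possibly the opening good, have density $1$. Therefore
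$$s(A_1)\ge V_1-\eta/2>\mu(1-3\eta)-\eta>b.\qquad\square$$

### A.2 Proof of Theorem 4.2

The capacity bounds follow from the capacity test, since $F_\theta(\gamma)=F_L(\gamma)$ in part (a). To prove fairness, fix an agent $i$ and write $F=F_\theta$. In both parts, $1\le B_i\le\theta$. Multiplying all values by a constant does not change the execution. We may thus assume that the goods admissible for $i$ have densities in $[1,\gamma]$.

**Size is bounded in terms of value.** Suppose that $i$ receives $g$. By the threshold test and $\rho_i(g)\ge1$, we have $F'\ge1/\rho_i(g)$ on $[V_i,V_i+v(g)]$. So $F(V_i)$ grows by at least $s_i(g)$. Hence $s_i(A_i)\le F(V_i)$ at all times.

**Failure of the capacity test.** Let $g$ be admissible for $i$, and suppose that $V_i\le\gamma(B_i-s_i(g))$. We have $F'\ge1/\gamma$ on $[0,\gamma B_i]$, and $F$ is concave with $F(0)=0$. Therefore
$$s_i(A_i+g)\le F\big(\gamma B_i-\gamma s_i(g)\big)+s_i(g)\le F(\gamma B_i)\le B_iF(\gamma).$$
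Thus an admissible good fails the capacity test only if $V_i>\gamma(B_i-s_i(g))$.

Now let $S\subseteq A_j$ be feasible for $i$, where $j\ne i$. After discarding goods of value zero, we may assume that $S$ is nonempty and consists of admissible goods. Recall that $V_i$ never decreases. If some $f\in S$ failed the capacity test for $i$, then
$$V_i>\gamma(B_i-s_i(f))\ge v(S\setminus\{f\}),$$
as required. Assume from now on that every good in $S$ passed this test.

**Part (a).** Let $S'$ consist of the goods of $S$ for which $i$ was eligible, and let $S''=S\setminus S'$. If $S'$ is nonempty, then $j$ is an agent, and $V_j\le V_i$ held when the last good of $S'$ arrived. Hence $v_{-1}(S')\le V_i$.

If $\alpha=1$, then $S''$ is empty and we are done. Otherwise, every $g\in S''$ failed the threshold test, so
$$V_i>\rho_i(g)(\theta-s_i(g))\ge\rho_i(g)(\theta-1).$$
Since $s_i(S'')\le1$, we get $v(S'')\le V_i/(\theta-1)$. Consequently $v_{-1}(S)\le V_i\,\theta/(\theta-1)=V_i/\alpha$.

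**Part (b).** Densities are now common to all agents. Suppose first that $j$ is an agent, and let $f$ be the last good of $S$ to arrive. If $V_i<V_j$ had held at that time, then $i$ would also have passed the threshold test, and $j$ would not have been chosen. Hence $v(S\setminus\{f\})\le V_i$.

If $j=C$, let $f$ be a densest good of $S$. It failed the threshold test for $i$, so $V_i>\rho_i(f)(\beta-s(f))\ge v(S\setminus\{f\})$. $\square$

### A.3 Proof of Theorem 4.3

Write $F=F_L$. If $L<2$, then $F(\gamma)=\gamma<2$ and the claim is trivial. Assume $L\ge2$. Since $\alpha\ge1-1/L$, it suffices to treat $\alpha=1-1/L$.

Let $q=1/\alpha\in(1,2]$ and $x_t=q^t-1$. Let $m\ge1$ be the largest integer with $x_m\le\gamma/2$. Set $B_1=1$, and give all other agents budget $3\gamma$. The adversary plays $m$ steps. The good of step $t$ has value $w_t$, where
$$w_1=x_1,\qquad w_t=x_t-x_{t-2}\quad(t\ge2).$$
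These values increase and are at most $\gamma/2$. The common size is $w_t/\gamma$ if $t=1$ or agent 2 trails. It is $\min\{w_t,1/2\}$ if agent 1 trails. All densities lie in $[1,\gamma]$.

**Each step has bounded length.** A set of $\lfloor3\gamma/w_t\rfloor$ copies is feasible for agent 2. After one removal it is worth at least $2\gamma$, and $2\alpha\gamma>V_2$. So the algorithm loses if an outsider collects such a set.

**The trailing agent is served.** We claim that, unless the algorithm loses, every step after the first serves the trailing agent, and the two values after step $t$ are $x_t$ and $x_{t-1}$. This holds for $t=1$.

In step $t+1$, all goods in $A_2$ have density $\gamma$ by induction. Thus $s(A_2+g)\le1/2+1/2$ and $s(A_1+g)\le\gamma$. If the leader receives $g$, her bundle is feasible for the trailing agent and is worth $x_t$ after one removal. Since $\alpha x_t=q^{t-1}-\alpha>x_{t-1}$, the algorithm loses. Otherwise the trailing agent reaches $x_{t-1}+w_{t+1}=x_{t+1}$, proving the claim.

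**The size of agent 1's bundle.** Agent 1 is served in every second step among $2,\dots,m$. Since $L\ge2$, we have $L\ln q\le2\ln2$. Hence
$$F(q^t)-F(q^{t-2})\le\min\{w_t,\,2L\ln q\}\le6\min\{w_t,1/2\}.$$
Summing over her steps gives $6s(A_1)\ge F(q^{m-1})-F(q)$.

By the choice of $m$, we have $q^{m-1}>\gamma/8$, so concavity gives $F(q^{m-1})\ge F(\gamma)/8$. Also $F(q)\le2$. An algorithm that does not lose therefore has capacity $b\ge F(\gamma)/48-1/3$. Together with $b\ge1$, this yields $b\ge F(\gamma)/64$. $\square$

## B Omitted Proofs for Section 5

### B.1 Proof of Theorem 5.1

We use the terminology of Appendix A. Let $p=k$ in part (a) and $p=2k-1$ in part (b), and put $K=(L/10)^{1/p}$. Suppose that the capacity satisfies $b<L^{1/p}/320$. Then $1\le b<K/32$. The integer $Q=\lfloor L/5\rfloor$ therefore satisfies
$$Q\ge K^p\ge2k,\qquad(1-\alpha)Q\le1/5.\tag{2}$$
We use only (2), so for $\alpha=1$ we may replace $Q$ by any larger integer. Let $\tau=1/(8Q)$.

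**The construction.** Set $B_1=1$. Set $B_2=1$ in (a) and $B_2=Q$ in (b). Any further agents have the same budget and sizes as agent 1.

The opening step uses a good of value $1/2$ and size $\tau/2$. Further steps are played while $\max\{V_1,V_2\}\le Q$, and use goods of value $1$. After the opening step, the numbers
$$d_1=V_2-V_1+\tfrac12,\qquad d_2=V_1-V_2+\tfrac12$$
are integers with sum $1$, initially $0$ and $1$ in some order. Agent $i$ trails exactly when $d_i\ge1$. The current good has size $\tau K^{h_i}$ for agent $i\in\{1,2\}$, where
$$h_i=\max\{d_i,0\}\ \text{ in (a)},\qquad h_1=h_2=d_1+k-1\ \text{ in (b)}.$$

We show next that $d_1,d_2\le k$ until the algorithm loses. Hence $0\le h_i\le p$ for every released good. The density spread is thus at most $K^p\le\gamma$. All sizes are at most $\tau K^p\le1/8$, and they tend to zero as $Q$ grows.

**The gap stays bounded.** Consider the first time that $d_i=k$ and the other agent $j\in\{1,2\}$ receives the current good $g$. We claim that $A_j+g$ is feasible for $i$. For $i=2$ in (b), this holds because the set has at most $Q+2$ goods, each of size at most $1/8$.

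In the remaining cases $B_i=1$. We group the goods of $A_j$ by the value of $h_i$ at their arrival.

- The goods with $h_i=0$ and the opening good have density $1/\tau$ for $i$. Their total size is at most $\tau V_j\le1/8$.
- Let $1\le h<p$. The exponent $h_i$ moves from $h$ to $h+1$ exactly when $j$ receives a good of size $\tau K^h$. It moves back exactly when $i$ receives a good of size $\tau K^{h+1}$. The number of moves of the first kind exceeds the number of the second kind by at most one.
- The only good in $A_j+g$ with $h_i=p$ is $g$.

Summing over the groups,
$$s_i(A_j+g)\le\frac18+\frac{s_i(A_i)}K+\tau\sum_{h=1}^pK^h\le\frac18+\frac1{32}+\frac14<1 .$$
This proves the claim. Moreover, $v_{-k}(A_j+g)\ge V_j+1-k=V_i+1/2$. By (2),
$$\alpha\big(V_i+\tfrac12\big)-V_i\ge\tfrac14-\tfrac15>0,$$
so the algorithm loses.

**Each step has bounded length.** Suppose that an outsider holds $8Q$ copies of the current good. In the opening step, they are feasible for agent 1, whose value is zero, and $8Q>k$. In a later step, they are feasible for the leader in (a) and for agent 2 in (b). That agent has value at most $Q<\alpha(8Q-k)$. In each case the algorithm loses.

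**Some agent exceeds her capacity.** Suppose that the algorithm survives all steps, of which there are at most $2Q+2$. The leader then has value greater than $Q$, and the other agent has value greater than $Q-k+1/2$.

In (b), agent 1 holds more than $Q-k\ge Q/2$ goods of value $1$. None arrived with $h_1=0$, since $h_1=0$ means $d_2=k$. Hence $s(A_1)\ge\tau KQ/2=K/16>b$.

In (a), the two agents together hold more than $2Q-k$ goods of value $1$. Serving the leader increases $|V_1-V_2|$ by $1$, and serving the trailing agent decreases it by at most $1$. This gap starts at $1/2$ and ends at most at $k-1/2$. So the leader is served at most $k-1$ more times than the trailing agent. It follows that more than $Q-k\ge Q/2$ steps serve the trailing agent.

One agent $i$ therefore receives more than $Q/4$ goods while trailing, each of size at least $\tau K$ for her. Hence $s_i(A_i)>K/32>b$. In both parts the algorithm loses. $\square$

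## C Omitted Proofs for Section 6

Let $u_i$ be the largest value of a good in $A_i$, with $u_i=0$ if $A_i$ is empty. The slacks $y_{ij}^\ell$ change in only two ways. They increase when $i$ receives a good, which cannot raise $e_{ij}$. They weakly decrease when a good enters $M_{ij}$, which cannot lower $e_{ij}$.

### C.1 Fairness

**Lemma C.1.** *We always have $e_{ij}\le k$. When a good $g$ enters $M_{ij}$ at level $e=e_{ij}$, one of the following holds.*

1. *Afterwards, $y_{ij}^1\ge(1-\alpha)V_i+\max\{0,u_i-v(g)\}$. In particular, the new level is $1$.*
2. *Beforehand, $s_i(g)\le t_i^e$ and $y_{ij}^e\ge2t_i^e\rho_i(g)$. The slack $y_{ij}^e$ falls by at most $v(g)\le y_{ij}^e/2$, and the level is unchanged.*
3. *We have $s_i(g)>t_i^e$ and $e<k$. The new level is at most $e+1$.*

*Proof.* Initially all levels are $1$. Assume inductively that $e\le k$. The good is admissible for $i$, and $i$ did not challenge its final recipient $j$.

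If $z_j\le z_i$, then $j$ is an agent and
$$v_{-1}(M_{ij}+g)\le z_j\le z_i=V_i-\max\{0,u_i-v(g)\}.$$
Since $1/\alpha-1\ge1-\alpha$, the first alternative holds.

Otherwise $z_i<z_j$. There was no record challenge, so $s_i(g)\le\lambda_i=t_i^k$. If $s_i(g)\le t_i^e$, the absence of an ordinary challenge gives $y_{ij}^e\ge2t_i^e\rho_i(g)\ge2v(g)$. The second alternative then follows from (1). If $s_i(g)>t_i^e$, then $e<k$. By (1), $v_{-(e+1)}(M_{ij}+g)\le v_{-e}(M_{ij})$, which gives the third alternative.

In every case the new level is at most $k$. $\square$

We call these ledger entries of *types* 1, 2, and 3.

**Lemma C.2.** *The allocation is $\alpha$-FEF$k$ after every round.*

*Proof.* Let $j\ne i$, write $M=M_{ij}$, and let $S\subseteq A_j$ be feasible for $i$. We may assume that all goods of $S$ are admissible for $i$. Lemma C.1 gives $V_i\ge\alpha v_{-k}(M)$, so it suffices to show $v_{-k}(S)\le v_{-k}(M)$. This is clear if $S\subseteq M$.

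Otherwise, let $r$ be the largest class occurring in $S\setminus M$. Then $v(S\setminus M)\le2r$. A good of class $r$ was left out of the ledger, so the class-$r$ goods in $M$ have total size at least $k+3$.

Let $X$ consist of the $k$ most valuable goods of $M$. Since $s_i(S\cup X)\le k+1$, the class-$r$ goods in $M\setminus(S\cup X)$ have size at least $2$, and hence value at least $2r$. Therefore
$$v_{-k}(S)\le v(S\setminus X)\le v\big((S\cap M)\setminus X\big)+2r\le v(M\setminus X)=v_{-k}(M).\qquad\square$$

### C.2 Proof of Theorem 6.1

By Lemma C.2, it remains to bound $s_i(A_i)$ for a fixed agent $i$. Multiplying all values by a power of two does not change the execution. We may thus assume that her admissible densities lie in $[1,2\gamma)$. There are at most $H=2+\log_2\gamma$ classes. With $D=(k+4)H\ge10$, each of her ledgers satisfies
$$s_i(M_{ij})\le D,\qquad v(M_{ij})\le2\gamma D.\tag{3}$$

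Attribute each good that $i$ receives to the last challenge of its round. A good won by a record challenge raises $\lambda_i$ to a new power of two. This power is at most $1$ and bounds the size of the good. Such goods therefore have total size at most $2$.

Now fix a recipient $j\ne i$, a level $\ell\le k$, and a class $r$. Call a good *counted* if it has class $r$ and $i$ wins it by an ordinary challenge to $j$ at level $\ell$. Let $W$ be the total size of the counted goods. There are at most $nkH$ triples $(j,\ell,r)$, so it suffices to prove
$$W\le73KD.\tag{4}$$

**The potential.** An *epoch* is a maximal sequence of rounds that start with the same positive value of $\lambda_i$. Every counted good arrives in an epoch. Within an epoch, put $t=t_i^\ell$ and $c=6tr$, and define
$$P=\begin{cases}c&\text{if }e_{ij}<\ell,\\ \min\{y_{ij}^\ell,c\}&\text{if }e_{ij}=\ell,\\ 0&\text{if }e_{ij}>\ell.\end{cases}$$
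Then $0\le P\le c$. Different epochs have different powers of two $\lambda_i\le1$, so the values of $c$ sum to at most $12r$.

The potential does not decrease when $i$ receives a good. For a counted good,
$$y_{ij}^\ell+v(g)<2t\rho_i(g)+t\rho_i(g)<c.$$
So a counted good raises $P$ by at least $v(g)\ge r\,s_i(g)$.

The potential decreases only when a good $g$ enters $M_{ij}$. We consider the three types.

- An entry of type 1 decreases $P$ only if $\ell=1$ and the new slack $y_{ij}^1$ is less than $c$.
- An entry of type 2 decreases $P$ only if the level is $\ell$ and the new slack is less than $c$. The old slack is then less than $2c=12tr$, which implies $\rho_i(g)<6r$. The decrease is at most $v(g)\le6r\,s_i(g)$.
- An entry of type 3 decreases $P$ only if the old level is at least $\ell-1$. Then $s_i(g)>t/K$, and the decrease is at most $c\le6rK\,s_i(g)$.

Let $\Delta$ be the total decrease caused by entries of type 1. In each epoch, the total increase of $P$ is at most $c$ plus the total decrease. Summing over the epochs and using (3), we obtain
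$$W\le12+6KD+\Delta/r.\tag{5}$$
The same argument applies to any final segment of the rounds, with $W$ and $\Delta$ restricted to that segment.

If $\ell\ge2$, then $\Delta=0$ and (4) follows. Assume now that $\ell=1$, so that $c=6r\lambda_iK/L$.

**Case 1: $L=1/(1-\alpha)$.** The class-$r$ goods that $i$ receives in rounds starting with $V_i<6rK$ have total size at most $6K+1$. In every later round, an entry of type 1 leaves
$$y_{ij}^1\ge(1-\alpha)V_i\ge6rK/L\ge c.$$
So $\Delta=0$ on this final segment. By (5), $W\le6K+13+6KD\le73KD$.

**Case 2: $L=\gamma$ and $r\ge\gamma/(24K)$.** When a counted good arrives, (3) gives
$$V_i\le y_{ij}^1+v(M_{ij})<4\gamma+2\gamma D\le3\gamma D.$$
All counted goods except the last thus have total value at most $3\gamma D$. Hence $W\le3\gamma D/r+1\le72KD+1$.

**Case 3: $L=\gamma$ and $r<\gamma/(24K)$.** Here $c<\lambda_i/4$ in every epoch. Agent $i$ holds a good of size greater than $\lambda_i/2$ and density at least $1$, so $u_i>\lambda_i/2$. An entry of type 1 with $v(g)\le\lambda_i/4$ therefore leaves $y_{ij}^1>c$, and does not decrease $P$.

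Any other entry of type 1 decreases $P$ by at most
$$c=6r\lambda_iK/\gamma\le24rK\,v(g)/\gamma.$$
By (3), $\Delta\le48rKD$. Then (5) gives $W\le12+54KD$.

This proves (4) in all cases. Hence $s_i(A_i)\le2+73\,nkHKD$, which is the stated bound. $\square$
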